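# On Strategy Improvement Against a Large Opponent in Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a stopping simple stochastic game in which MAX has $n$ binary positions, the Hoffman-Karp algorithm needs $O(2^n/n)$ iterations, however many positions belong to MIN and to chance. Tripathi, Valkanova, and Kumar proved this bound. They also showed that $O(2^{0.78n})$ iterations suffice with high probability if each switchable position is skipped with probability $1/2$. We ask how many switchable positions must be skipped per iteration to bring the base below 2, and we show that the answer is $\Omega(n)$. For all $0\le k<n$, we construct a game on which every strategy improvement algorithm that skips at most $k$ switchable positions per iteration needs
$$2^{\,n-O\left(\sqrt{n(k+1)\log(2n/(k+1))}\right)}$$
iterations, from almost every initial strategy. In particular, the Hoffman-Karp algorithm can take $2^{n-O(\sqrt{n\log n})}$ iterations, so the base 2 in its upper bound is optimal. Our games have exponentially many MIN- and AVE-positions and use very long rational numbers. The lower bound therefore concerns the parameter $n$ and not the input size.

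*Keywords:* simple stochastic games, strategy improvement, Hoffman-Karp algorithm, lower bounds, order-regular matrices

## 1. Introduction

In a *simple stochastic game* (SSG), introduced by Condon [Con92], a token moves through a directed graph until it reaches a sink. Each other vertex is controlled by the player MAX, by the player MIN, or by chance. MAX wants the expected payoff of the final sink to be large, and MIN wants it to be small.

*Strategy improvement* solves such a game by repeatedly evaluating a MAX-strategy against a best response of MIN. A position of MAX is *switchable* if its unused edge leads to a higher value than its current one. Switching any nonempty set of switchable positions improves the strategy. The Hoffman-Karp algorithm [HK66] switches all of them.

Tripathi, Valkanova, and Kumar [TVK11] extended the analysis of Mansour and Singh [MS99] from Markov decision processes to SSGs. They proved that the Hoffman-Karp algorithm takes $O(2^n/n)$ iterations, where $n$ is the number of positions of the improving player. This player may be chosen to be the one with fewer positions. They also proved that skipping each switchable position with probability $1/2$ lowers the bound to $O(2^{0.78n})$, with high probability. Neither bound depends on the size of the opponent.

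These two results suggest a question. *Against an arbitrarily large opponent, how many switchable positions does an algorithm have to skip in order to beat the base 2?*

The published lower bounds leave open the possibility that it need not skip any. Exponential lower bounds for switching everything are known for games and for Markov decision processes [Fri09, And09, Fea10, ZY26], but with small bases. Larger bases are known for combinatorial relaxations. Schurr and Szabó [SS05] obtained $\Omega(2^{n/2})$ for acyclic unique sink orientations. Hansen and Zwick conjectured that *order-regular matrices*, a further relaxation, have a Fibonacci number of rows in the worst case [Han12]. Gerencsér, Hollanders, Delvenne, and Jungers [GHDJ17] found that the maximum for $n=7$ is one less than predicted, and they constructed such matrices with $\Omega(1.4269^n)$ rows. The same authors [HGDJ16] sharpened the Mansour-Singh bound to $(2+o(1))2^n/n$ and showed it tight for a relaxation whose sequences need not be runs of the algorithm. The recent fast algorithms based on $\ell_\infty$-contractions [SF26, Fea26] do not use strategy improvement and do not bear on the question.

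We show that a linear number of positions must be skipped. Call an algorithm *$k$-lazy* if it skips at most $k$ switchable positions in each iteration.

- For $k=o(n)$, there is a stopping SSG with $n$ MAX-positions on which every $k$-lazy algorithm takes $2^{n-o(n)}$ iterations from almost every initial strategy (Theorem 3.7). The algorithm may use randomness, memory, and full knowledge of the game.
- The case $k=0$ places the worst case of the Hoffman-Karp algorithm between $2^{n-O(\sqrt{n\log n})}$ and $O(2^n/n)$ (Corollary 3.8).
- For $k=\Omega(n)$, a simple randomized $k$-lazy algorithm has a base below 2 in expectation (Theorem 3.9).

The games that we construct have $O(n^2 2^n)$ vertices and use very long rational numbers. We do not know whether games of polynomial size can be equally slow, nor whether the order $2^n/n$ itself is attained by SSGs.

The proof has two parts. The first is a criterion under which a list of strategies, each with a prescribed set of switchable positions, occurs in an actual SSG. There MIN takes a minimum of affine functions fitted to the prescribed data, in the spirit of Afriat's construction of concave utilities [Afr67]. The second part is a counter that meets the criterion. Oscillating blocks of positions appear in [SS05, GHDJ17], and the latter paper identifies the need for two kinds of witnesses. We obtain both kinds at little cost from the first and the last difference between two chains of words. This device comes from the work of Gargano, Körner, and Vaccaro on Sperner capacities [GKV94].

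## 2. Preliminaries

We use the model of [TVK11]. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

**Definition 2.1 (simple stochastic games).** *An SSG is a directed multigraph whose vertices are partitioned into* MAX-*positions,* MIN-*positions,* AVE-*positions, and sinks. Every position has two outgoing edges. The two edges of an* AVE-*position carry rational probabilities with sum one. A sink has no outgoing edge and carries a rational payoff in $[0,1]$. A* strategy *of a player selects one outgoing edge at each position of that player. The game is* stopping *if, under every pair of strategies and from every position, the token reaches a sink with probability one.*

We identify the MAX-positions with $[n]$ and label the two edges of each by 0 and 1. A MAX-strategy is then a vector $\sigma\in\{0,1\}^n$. We identify binary vectors with sets, so switching the positions in $S$ turns $\sigma$ into $\sigma\oplus S$.

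### 2.1. Value Vectors and Switches

In a stopping SSG, MIN has a response to $\sigma$ that minimizes the expected payoff from all vertices at once. We write $v_\sigma$ for the resulting vector of expected payoffs.

**Definition 2.2 (switchable positions).** *A position $i\in[n]$ is* switchable *for $\sigma$ if the end of its edge $1-\sigma(i)$ has a strictly larger $v_\sigma$-value than $i$. The set of switchable positions is denoted by $S_\sigma$.*

A strategy $\sigma$ is optimal exactly when $S_\sigma=\emptyset$. Lemma 2.3 lets us verify a proposed value vector locally.

**Lemma 2.3 ([Con92]; see [TVK11, Lemmas 2.14 and 2.16]).** *Let $\sigma$ be a* MAX-*strategy in a stopping SSG. Suppose that a real function $v$ on the vertices equals the payoff at each sink, the value of the successor chosen by $\sigma$ at each* MAX-*position, the smaller successor value at each* MIN-*position, and the expected successor value at each* AVE-*position. Then $v=v_\sigma$.*

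Lemma 2.4 is needed only for our upper bound.

**Lemma 2.4 ([TVK11, Lemmas 3.5 and 3.15]).** *In a stopping SSG, let each strategy in a sequence arise from the previous one by switching a nonempty set of switchable positions. Then each step weakly increases all values and strictly increases some value. The sets of switchable positions along the sequence are pairwise distinct.*

### 2.2. Lazy Strategy Improvement

**Definition 2.5 (lazy algorithms).** *A $k$-*lazy algorithm *is any instance of Algorithm 1. No restriction is placed on how the set $e$ is chosen.*

```
Input:  a stopping SSG and an initial MAX-strategy σ
Output: an optimal MAX-strategy

while S_σ ≠ ∅ do
    choose a proper subset e of S_σ with |e| ≤ k
    σ ← σ ⊕ (S_σ \ e)
end
output σ
```
**Algorithm 1:** $k$-lazy strategy improvement

The only 0-lazy algorithm is the Hoffman-Karp algorithm.

## 3. Results

Section 3.1 reduces the construction of a game to a combinatorial problem. Section 3.2 solves that problem and derives the lower bound. Section 3.3 treats randomized variants.

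### 3.1. Prescribing the Switchable Positions

**Definition 3.1 (states and witnesses).** *A* state *is a pair $(\sigma,S)$ with $\sigma\in\{0,1\}^n$ and $S\subseteq[n]$. Let $(\sigma_1,S_1),\dots,(\sigma_m,S_m)$ be a list of states. For $t<s$, a position $i$ is a* witness *for $(t,s)$ if*
$$i\in S_t\setminus S_s\quad\text{and}\quad\sigma_t(i)\ne\sigma_s(i).$$
*The list is* realizable *if there is a stopping SSG with $n$* MAX-*positions, at least $2n$* MIN-*positions, and $O(n^2m)$ vertices in which $S_{\sigma_t}=S_t$ for every $t$.*

For a run of the Hoffman-Karp algorithm, the existence of a witness for every pair is the order-regularity condition of [Han12]. Lemma 3.2 shows that a list is realizable if its witnesses can be singled out by comparing integer levels.

**Lemma 3.2.** *Let $(\sigma_t,S_t)_{t\le m}$ be a list of states, and let $\ell_t(i)$ be nonnegative integers for $t\le m$ and $i\in[n]$. For $t<s$, say that $i$* rises *if $\ell_s(i)>\ell_t(i)$. Suppose that every pair $t<s$ has a rising witness $j$ such that $\ell_s(j)>\ell_s(i)$ for every rising position $i$ that is not a witness. Then the list is realizable.*

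**Proof.** Define
$$w_t(i)=(n+1)^{3^{\ell_t(i)}},\qquad Z_t=\sum_{i=1}^n\frac1{w_t(i)},\qquad p_t(i)=\frac{1}{Z_t\,w_t(i)}.$$
Then $Z_t<1$, and $p_t$ is a probability vector.

**Claim 1.** *Let $t<s$ and $u=w_s-w_t$. If $i$ is not a witness for $(t,s)$, then $\langle p_t,u\rangle\ge u(i)+1$.*

**Proof of Claim 1.** Let $j$ be the rising witness given by the hypothesis, and put $R=w_s(j)^{1/3}$. Raising a level by one cubes the weight, so $R\ge w_t(j)\ge n+1$. Hence
$$\langle p_t,u\rangle=\frac1{Z_t}\left(\sum_{h=1}^n\frac{w_s(h)}{w_t(h)}-n\right)\ge R^2-n\ge R.$$
If $i$ does not rise, then $u(i)\le0$. If $i$ rises, then $\ell_s(i)<\ell_s(j)$, and so $w_s(i)\le R$. In both cases $u(i)\le R-1$. □ (Claim 1)

Let $U$ be the largest of all the numbers $w_t(i)$, and let $\Gamma=8U+3$. Define
$$g_t=\Gamma^{\,m-t+1},\qquad \gamma_t=\frac1{4g_t},\qquad x_t=w_t-g_t\mathbf 1 .$$
Up to a final rescaling, $x_t$ will be the restriction of $v_{\sigma_t}$ to the MAX-positions. For $x\in\mathbb R^n$, let
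$$A_{t,i}(x)=x_t(i)+(1-\gamma_t)\langle p_t,\,x-x_t\rangle .$$
Note that $A_{t,i}(x_t)=x_t(i)$.

**Claim 2.** *We have $A_{t,i}(x_s)\ge x_s(i)+\frac12$ if $s<t$, and also if $s>t$ and $i$ is not a witness for $(t,s)$.*

**Proof of Claim 2.** Put $u=w_s-w_t$. Since $x_s-x_t=u+(g_t-g_s)\mathbf 1$, we have
$$A_{t,i}(x_s)-x_s(i)=(1-\gamma_t)\langle p_t,u\rangle-u(i)+\gamma_t(g_s-g_t).\tag{1}$$
All entries of $u$ lie in $[-U,U]$. If $s<t$, then $g_s\ge\Gamma g_t$, and (1) is at least $-2U+(\Gamma-1)/4=1/2$. In the other case, Claim 1 and $U\le g_t$ show that (1) is at least $1-\gamma_t(U+g_t)\ge1/2$. □ (Claim 2)

We now build the game, allowing arbitrary rational payoffs for the moment. For $i\in[n]$ and $\beta\in\{0,1\}$, the *options* of $(i,\beta)$ are the following affine functions:

- $A_{t,i}$, for each $t$ with $\beta=\sigma_t(i)$;
- $A_{t,i}-\frac14$, for each $t$ with $\beta\ne\sigma_t(i)$ and $i\notin S_t$.

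An option with index $t$ has the form $(1-\gamma_t)\langle p_t,x\rangle+\gamma_t a$ for a rational number $a$. We represent it by a lottery, built as a chain of $n$ AVE-positions. The lottery moves to a sink of payoff $a$ with probability $\gamma_t$, and to MAX-position $h$ with probability $(1-\gamma_t)p_t(h)$.

Edge $\beta$ of position $i$ leads to the root of a binary tree of MIN-positions. The leaves of this tree are the lotteries for the options of $(i,\beta)$, together with two sinks whose payoff exceeds all the numbers $x_s(h)$.

The game has at least $2n$ MIN-positions and $O(n^2m)$ vertices. It is stopping, because every cycle passes through a whole lottery, and each lottery ends in a sink with probability at least $\gamma_1>0$.

Fix $s$, and assign the values $x_s$ to the MAX-positions. The graph is acyclic once the edges of MAX are removed, so taking minima and expectations extends this assignment to all vertices. Let $f_{i,\beta}$ be the value at the end of edge $\beta$ of position $i$. By Claim 2, an option with index $t\ne s$ has value at least $x_s(i)+\frac14$, unless $t<s$ and $i$ is a witness for $(t,s)$. There are three cases.

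**Case 1: $\beta=\sigma_s(i)$.** The option with index $s$ has value $x_s(i)$. For an option with index $t<s$, we have $\sigma_t(i)=\sigma_s(i)$ or $i\notin S_t$, so $i$ is not a witness. Hence $f_{i,\beta}=x_s(i)$.

**Case 2: $\beta\ne\sigma_s(i)$ and $i\notin S_s$.** The option with index $s$ has value $x_s(i)-\frac14$. Hence $f_{i,\beta}<x_s(i)$.

**Case 3: $\beta\ne\sigma_s(i)$ and $i\in S_s$.** There is no option with index $s$, and $i$ is not a witness for any pair $(t,s)$. Hence $f_{i,\beta}>x_s(i)$.

Finally, choose one increasing rational affine map that takes all payoffs into $[0,1]$, and apply it to all payoffs and assigned values. This preserves minima, expectations, and comparisons. By Case 1 and Lemma 2.3, the assignment is now $v_{\sigma_s}$. Cases 2 and 3 give $S_{\sigma_s}=S_s$. □ (Lemma 3.2)

We apply Lemma 3.2 in the following form. The later state of a pair ranks its non-switchable positions. The earlier state decides how long each of its switchable positions takes part in the comparison.

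**Lemma 3.3.** *Let $(\sigma_t,S_t)_{t\le m}$ be a list of states. For each $t$, let every $i\in S_t$ have a* deadline *$d_t(i)\in\{t,\dots,m\}$, and let every $i\notin S_t$ have a positive integer* priority *$\pi_t(i)$. For $t<s$, call $i$ a* contender *if $i\in S_t\setminus S_s$ and $s\le d_t(i)$. Suppose that every pair $t<s$ has a contender, and that all contenders with the largest value of $\pi_s$ are witnesses. Then the list is realizable.*

**Proof.** Let $P$ be an integer larger than all priorities, and put
$$\ell_t(i)=\begin{cases}P\,(m-d_t(i))&\text{if }i\in S_t,\\ P\,(m-t)+\pi_t(i)&\text{if }i\notin S_t.\end{cases}$$
Fix $t<s$. All levels $\ell_s(i)$ are smaller than $P(m-t)$, so no position outside $S_t$ rises. A position in $S_t\setminus S_s$ rises exactly when it is a contender. A position in $S_t\cap S_s$ has $\ell_s(i)\le P(m-s)$, which is below the level of every contender. A contender of largest priority therefore satisfies the hypothesis of Lemma 3.2. □ (Lemma 3.3)

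### 3.2. A Lower Bound for the Hoffman-Karp Algorithm and Its Lazy Variants

In our run, the strategy at iteration $r$ is essentially the number $r$ itself, shifted by one digit at every other iteration. Most blocks of positions then oscillate between two neighboring digits.

For two iterations that look alike locally, a witness lies next to the first differing digit if the earlier iteration is even. It lies next to the last differing digit if the earlier iteration is odd. Priorities will select the last difference, and deadlines will select the first. All other pairs are handled by a small set of *flag* positions.

The flags use a robust form of cover-free families [KS64, EFF85], obtained by the usual random choice.

**Lemma 3.4.** *Suppose that there are at most $N$ labels, where $N\ge2$, and let $f\ge\max\{64k,\,512\log N\}$ be an integer. One can assign a set $\Phi(\lambda)\subseteq[f]$ to each label $\lambda$ so that*
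$$\bigl|\Phi(\lambda)\setminus\bigl(\Phi(\lambda_1)\cup\Phi(\lambda_2)\cup\Phi(\lambda_3)\bigr)\bigr|>2k\qquad\text{whenever }\lambda\notin\{\lambda_1,\lambda_2,\lambda_3\}.$$

**Proof.** Choose the sets independently and uniformly. The displayed cardinality is binomially distributed with mean at least $f/16$. By the Chernoff bound, it is at most $f/32$ with probability at most $e^{-f/128}$. Since $f/32\ge2k$ and $N^4e^{-f/128}<1$, some choice works for all quadruples. □ (Lemma 3.4)

**The counter.** Fix integers $k\ge0$ and $b,L\ge2$. Fix $Q\ge2$ words in $\{0,1\}^b$ whose pairwise Hamming distances exceed $4k$, and use them as the digits $0,\dots,Q-1$. For $0\le r<Q^L$, let $y_1(r),\dots,y_L(r)$ be the base-$Q$ digits of $r$, most significant first. Put $y_0(r)=y_{L+1}(r)=0^b$ and $M=Q^L-3$.

For $1\le r\le M+1$, let $c(r)\in\{0,\dots,L-1\}$ be the length of the longest common prefix of the digit strings of $r-1$, $r$, and $r+1$. The *label* $\lambda(r)$ records:

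- the parity of $r$ and the number $c=c(r)$;
- the words $y_j(r)$ for $j\ge c$;
- the weights $|y_j(r)\oplus y_{j+1}(r)|$ for $0\le j<c$.

The first $c+1$ digits change between $r-1$ and $r$, or between $r$ and $r+1$. So the digits of $r$ after digit $c+1$ are all $0$ or all $Q-1$. The number of labels is therefore at most
$$N=4L\cdot4^b(b+1)^L.\tag{2}$$
Take $f$ and $\Phi$ as in Lemma 3.4.

**The positions.** The MAX-positions consist of blocks $B_0,\dots,B_L$ of size $b$, a block $F$ of size $f$, and a block $F_0$ of size $b$. The positions in $F\cup F_0$ are the flags. For $1\le r\le M+1$, the *ideal strategy* $\rho_r$ is given by
$$\rho_r|_{B_j}=\begin{cases}y_{j+1}(r)&\text{if $r$ is even},\\ y_j(r)&\text{if $r$ is odd},\end{cases}\qquad \rho_r|_F=\Phi(\lambda(r)),\qquad\rho_r|_{F_0}=0^b.$$
We call $B_j$ *quiet at $r$* if $j<c(r)$.

**The states.** The states are grouped into rounds $0,1,\dots,M$. Every state of round $r$ has the form $(\sigma,\ \sigma\oplus\rho_{r+1})$.

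- In round 0, $\sigma$ ranges over the strategies with more than $k$ ones in $F_0$.
- In round $r\ge1$, $\sigma$ ranges over the strategies within Hamming distance $k$ of $\rho_r$. A position is *clean* for such a state if $\sigma$ agrees with $\rho_r$ there.

We list the rounds in increasing order. Within a round, we list the states in order of nonincreasing $|S|$.

**Lemma 3.5.** *This list of states is realizable.*

**Proof.** We apply Lemma 3.3. Let state $t$ belong to round $r$. A position $i\in S_t$ receives the following deadline.

- If $i$ is a flag and $\sigma_t(i)=1$, the deadline is the end of the list.
- If $r$ is odd and $i$ is a clean position in a block that is quiet at $r$, the deadline is the end of the list.
- If $r\ge2$ is even and $i$ is a clean position in a block $B_j$ that is quiet at $r$, the deadline is the end of the last round whose number has the same first $j$ digits as $r$.
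- Otherwise, the deadline is the end of round $r$.

A position $i\notin S_t$ receives the following priority.

- If $i$ is a flag and $\sigma_t(i)=0$, the priority is $L+3$.
- If $r\ge1$ and $i$ is a clean position of $B_j$, the priority is $j+2$.
- Otherwise, the priority is 1.

Consider states $t<s$, in rounds $r\le r'$ respectively.

**Case 1: $r=r'$.** The sets $S_t$ and $S_s$ are distinct and $|S_t|\ge|S_s|$, so $S_t\setminus S_s$ is nonempty. Each of its elements $i$ is a contender. It is also a witness, since $\sigma_t(i)\ne\rho_{r+1}(i)=\sigma_s(i)$.

**Case 2: $r<r'$ and some contender has priority $L+3$.** Every such contender $i$ is a flag with $\sigma_s(i)=0$. Its deadline lies beyond round $r$, so $\sigma_t(i)=1$. Thus it is a witness.

**Case 3: $r<r'$ and no contender has priority $L+3$.** We first show that two labels must coincide.

**Claim 3.** *We have $r\ge1$, and $\lambda(r)=\lambda(r'')$ for some $r''\in\{r',r'+1\}$.*

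**Proof of Claim 3.** If $r=0$, then $\sigma_t$ has more than $k$ ones in $F_0$. One of these positions is clean for state $s$, and it is a contender of priority $L+3$. This is excluded, so $r\ge1$.

Suppose that $\lambda(r)\notin\{\lambda(r'),\lambda(r'+1)\}$. We also have $\lambda(r)\ne\lambda(r+1)$, by parity. By Lemma 3.4, more than $2k$ positions of $F$ are 1 in $\rho_r$ and 0 in each of $\rho_{r+1}$, $\rho_{r'}$, and $\rho_{r'+1}$. One of them is clean for both states. It is a contender of priority $L+3$, which is again excluded. □ (Claim 3)

Write $c=c(r)=c(r'')$, $y_j=y_j(r)$, and $y'_j=y_j(r'')$. We have $r''>r$, while $y_j=y_j'$ for $j=0$ and for $j\ge c$. Hence the first index $a$ and the last index $z$ at which these words differ satisfy
$$1\le a\le z\le c-1.$$

The number $r+1$ has the same first $c$ digits as $r$. Both $r'$ and $r'+1$ are within distance one of $r''$, so they have the same first $c$ digits as $r''$. For $j<c$, it follows that $\rho_r$ and $\rho_{r+1}$ restrict on $B_j$ to $y_j$ and $y_{j+1}$, in some order. Likewise, $\rho_{r'}$ and $\rho_{r'+1}$ restrict on $B_j$ to $y'_j$ and $y'_{j+1}$, in some order. View
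$$X_j=y_j\oplus y_{j+1}\qquad\text{and}\qquad X_j'=y_j'\oplus y'_{j+1}$$
as subsets of $B_j$. Let $E_j$ be the set of positions in $X_j\setminus X'_j$ that are clean for both states.

A contender of priority greater than 1 is not a flag, by the assumption of this case, and so it is clean for state $s$. Its deadline lies beyond round $r$, so it is also clean for state $t$ and lies in a block that is quiet at $r$. Therefore the contenders of priority greater than 1 are exactly the elements $i\in E_0\cup\dots\cup E_{c-1}$ with $s\le d_t(i)$. Every $i\in E_j$ has priority $j+2$ and satisfies
$$y_j(i)\ne y_{j+1}(i)\qquad\text{and}\qquad\sigma_s(i)=y'_j(i)=y'_{j+1}(i).\tag{3}$$

**Claim 4.** *The sets $E_{a-1}$ and $E_z$ are nonempty, and $E_j=\emptyset$ for $z<j<c$.*

**Proof of Claim 4.** For $z<j<c$, we have $X_j=X'_j$. Next,
$$X_{a-1}\oplus X'_{a-1}=y_a\oplus y'_a\qquad\text{and}\qquad X_z\oplus X'_z=y_z\oplus y'_z,$$
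and both of these sets have more than $4k$ elements. Equality of the labels gives $|X_j|=|X'_j|$ for all $j<c$. So $|X_j\setminus X_j'|>2k$ for $j\in\{a-1,z\}$. At most $2k$ positions fail to be clean for both states. □ (Claim 4)

Suppose that $r$ is even. The rounds with the same first $j$ digits as $r$ form an interval, and this interval contains $r'$ exactly when $j<a$. So the contenders of priority greater than 1 are the elements of $E_0\cup\dots\cup E_{a-1}$, and Claim 4 provides one. For $i\in E_j$ with $j<a$, equation (3) gives
$$\sigma_t(i)=y_{j+1}(i)\ne y_j(i)=y'_j(i)=\sigma_s(i).$$
Thus all these contenders are witnesses.

Suppose that $r$ is odd. Then every element of every $E_j$ is a contender. By Claim 4, the contenders of largest priority are the elements of the nonempty set $E_z$. For $i\in E_z$, equation (3) gives
$$\sigma_t(i)=y_z(i)\ne y_{z+1}(i)=y'_{z+1}(i)=\sigma_s(i).$$
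Thus they are all witnesses.

The hypothesis of Lemma 3.3 holds in every case. □ (Lemma 3.5)

Lemma 3.6 shows that a lazy algorithm cannot leave the list before it has passed through every round.

**Lemma 3.6.** *In a game realizing the list, every $k$-lazy algorithm that starts from a strategy with more than $k$ ones in $F_0$ performs at least $M$ iterations.*

**Proof.** Every state has a nonempty set $S$. In round 0, this holds because $\rho_1$ vanishes on $F_0$. In round $r\ge1$, it holds because $\rho_r$ and $\rho_{r+1}$ differ in more than $2k$ flags, by Lemma 3.4.

If $\sigma$ belongs to round $r$, then $S_\sigma=\sigma\oplus\rho_{r+1}$. Skipping a set $e$ therefore leads to the strategy $\rho_{r+1}\oplus e$. For $|e|\le k$ and $r<M$, this strategy belongs to round $r+1$. The algorithm starts in round 0, so it visits every round. □ (Lemma 3.6)

It remains to choose the parameters.

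**Theorem 3.7.** *Let $0\le k<n$ be integers, and put*
$$\Delta=\sqrt{n(k+1)\log\frac{2n}{k+1}}.$$
*There is a stopping SSG with $n$* MAX-*positions, at least $2n$* MIN-*positions, and $O(n^22^n)$ vertices that has the following property. For all but a $2^{-\Delta/2}$ fraction of the initial strategies, every run of every $k$-lazy algorithm has at least $2^{\,n-4000\Delta}$ iterations.*

**Proof.** Suppose first that $4000\Delta>n$, so that one iteration is enough. List the states $(\sigma,\sigma)$, for all $\sigma\in\{0,1\}^n$, in order of nonincreasing weight. With all deadlines at the end of the list and all priorities equal, Lemma 3.3 applies. In the resulting game, only one strategy is optimal. Since $x\log(2/x)\le2$ for $0<x\le1$, we have $\Delta\le2n$ and hence $2^{-n}\le2^{-\Delta/2}$.

Now assume that $4000\Delta\le n$. Write $\kappa=k+1$ and $\Lambda=\log(2n/\kappa)\ge1$. Then
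$$1\le\kappa\le\kappa\Lambda=\Delta^2/n\le\Delta/4000.$$
Choose
$$b=\lceil\Delta\rceil,\qquad L=\left\lfloor\frac{n-3600\Delta}{b}\right\rfloor,\qquad f=n-(L+2)b.$$
The construction then has exactly $n$ MAX-positions. We have $4\kappa\le b\le2\Delta$ and $2\le L\le n/\Delta$. In particular, $L\kappa\Lambda\le\Delta$.

A Hamming ball of radius $4k$ in $\{0,1\}^b$ has at most
$$\left(\frac{eb}{4\kappa}\right)^{4\kappa}\le2^{4\kappa\Lambda}\tag{4}$$
elements. Choosing words greedily thus gives $Q\ge2^{b-4\kappa\Lambda}\ge2$ digits at pairwise distances greater than $4k$.

Next, $\log(b+1)\le\log(2n)=\Lambda+\log\kappa\le\kappa\Lambda$. Together with (2), this gives
$$\log N=2+\log L+2b+L\log(b+1)\le7\Delta.$$
Since $f\ge3600\Delta-2b\ge3596\Delta$, the hypothesis of Lemma 3.4 holds.

Lemma 3.5 now provides a game. Any two states in the list have a witness, so their strategies differ and there are at most $2^n$ states. The game therefore has $O(n^22^n)$ vertices. Moreover,
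$$Q^L\ge2^{Lb-4L\kappa\Lambda}\ge2^{\,n-3606\Delta},$$
so $M=Q^L-3\ge2^{\,n-4000\Delta}$. By (4), the fraction of strategies with at most $k$ ones in $F_0$ is at most $2^{4\kappa\Lambda-b}\le2^{-\Delta/2}$. Lemma 3.6 applies to all the other strategies. □ (Theorem 3.7)

We have not tried to optimize the constant. In these games MAX is the player with fewer positions, as the analysis in [TVK11] assumes. Taking $k=0$ and using [TVK11, Theorem 3.12] determines the base for the Hoffman-Karp algorithm.

**Corollary 3.8.** *Over stopping SSGs of arbitrary size in which* MAX *has $n$ positions and* MIN *has at least $n$, the worst-case number of iterations of the Hoffman-Karp algorithm is at least $2^{\,n-O(\sqrt{n\log n})}$ and at most $O(2^n/n)$.*

### 3.3. Randomized Variants

Theorem 3.7 gives $2^{n-o(n)}$ iterations whenever $k=o(n)$. Theorem 3.9 shows that this range of $k$ cannot be enlarged. Its proof adapts the counting argument of [MS99, TVK11].

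**Theorem 3.9.** *Let $1\le k\le n/6$. Consider the $k$-lazy algorithm that skips a uniformly random $k$-subset of $S_\sigma$ when $|S_\sigma|>n/3$, and skips nothing otherwise. On every stopping SSG with $n$* MAX-*positions, its expected number of iterations is at most*
$$2^{0.92n}+2^{n+1}(3k/n)^k.$$

**Proof.** By Lemma 2.4, no set $S_\sigma$ occurs twice. The number of iterations with $|S_\sigma|\le n/3$ is therefore at most $\sum_{i\le n/3}\binom ni\le2^{0.92n}$, by the entropy bound on binomial sums.

Rank the $2^n$ strategies in increasing order of the sum of their values, breaking ties arbitrarily. By Lemma 2.4, every iteration increases the rank. An iteration with $|S_\sigma|>n/3$ chooses uniformly among $\binom{|S_\sigma|}{k}\ge(n/3k)^k$ distinct strategies of higher rank. Conditioned on the past, it thus increases the rank by at least $\frac12(n/3k)^k$ in expectation. The total increase is less than $2^n$, so the expected number of such iterations is at most $2^{n+1}(3k/n)^k$. □ (Theorem 3.9)

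We can now answer the question of the introduction.

**Corollary 3.10.** *Let $k=k(n)$ be integers with $0\le k<n$. The following statements are equivalent:*

1. *For some $c<2$, some randomized $k$-lazy algorithm takes $O(c^n)$ expected iterations on all stopping SSGs with $n$* MAX-*positions.*
2. *$k=\Omega(n)$.*

**Proof.** If $k=\Omega(n)$, apply Theorem 3.9 with $k'=\min\{k,\lfloor n/6\rfloor\}$. The resulting bound is at most $2^{0.92n}+2^{n+1-k'}$. Otherwise, $k/n\to0$ along a subsequence. There $\Delta=o(n)$, and Theorem 3.7 forces $2^{n-o(n)}$ iterations. □ (Corollary 3.10)

Finally, consider the randomized algorithm of [TVK11] with a biased coin, so that each switchable position is skipped independently with probability $\eta$. Its worst-case base tends to 2 as $\eta\to0$, even when $\eta$ is fixed before $n$ grows.

**Corollary 3.11.** *For every $\varepsilon\in(0,1)$ there is an $\eta_0>0$ with the following property. For all sufficiently large $n$, there are a stopping SSG with $n$* MAX-*positions and an initial strategy from which this algorithm, for any $\eta\le\eta_0$, takes at least $(2-\varepsilon)^n$ iterations with probability at least $1-2^{-n}$.*

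**Proof.** Choose $\delta>0$ so small that, for $k=\lfloor\delta n\rfloor$ and large $n$, the bound of Theorem 3.7 is at least $(2-\varepsilon)^n$. Take the game of that theorem and an initial strategy to which the bound applies. Let $\eta_0=2^{-3/\delta}$.

An iteration skips more than $k$ positions with probability at most $2^n\eta^{k+1}\le2^{-2n}$. So, with probability at least $1-2^{-n}$, none of the first $2^n$ iterations does so. On this event, the algorithm cannot terminate in fewer than $(2-\varepsilon)^n$ iterations, by Theorem 3.7. □ (Corollary 3.11)
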